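# SET COVERING AFTER RANDOM REMOVAL OF ELEMENTS: WHEN A CONSTANT RATIO IS POSSIBLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Take any weighted set covering instance with $n$ sets and at most $n$ elements, and let each element stay in each of its sets independently with probability $\pi\le 1/2$. Given the old instance and $\pi$, a randomized polynomial algorithm covers the new instance at an expected cost of at most $\ln\Delta+O(1)$ times the expected optimum, where $\Delta=\lceil \ln n/\ln(1/\pi)\rceil$. The ratio is therefore constant if $\pi\le n^{-\varepsilon}$ for a fixed $\varepsilon>0$. The same bound holds for all constraint matrices with independent entries whose probabilities are known and at most $\pi$. Unless $NP\subseteq BPP$, the bound cannot be improved by more than $O(\ln\ln\Delta)$ for large $\Delta$, even with an optimal solution of the old instance.*

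**Keywords:** *set covering, reoptimization, random matrix, greedy algorithm, approximation threshold.*

Reoptimization asks how much knowledge of one instance of a hard problem helps in solving a modified instance. For set covering with $m$ elements there is much to gain. The greedy algorithm has ratio $\ln m+1$ [1], and the ratio $(1-\varepsilon)\ln m$ is NP-hard to achieve [2–4]. One would like to know which changes of the constraint matrix allow this logarithm to be replaced by a constant.

Changes of a constant number of entries were studied in [5]. Mikhailyuk [6] stated the ratio $2-1/(\ln m+1)$ for changes within one column, including the removal of arbitrarily many elements. In the worst case, that last statement cannot hold unless $P=NP$. Indeed, append to any unit-cost instance a zero row and then a column of ones. This column alone is an optimal solution. Removing the old elements from it restores the original instance together with one forced column.

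This article treats changes that are large but random. The old matrix and the costs are arbitrary, and each one of the matrix survives independently with probability $\pi$. Bennett, Reichman, and Shinkar [7] showed that coloring, vertex cover, and Hamiltonicity remain hard under random deletions, even with polynomially small survival probabilities. Random set covering has been analyzed for unit costs and identically distributed entries [8, 9], which is the case where the old matrix consists entirely of ones. The closest result is that of Arpino, Dmitriev, and Grometto [9]. For a wide range of $\pi$, they show that greedy algorithms have a constant ratio in that model, although the linear relaxation can have a logarithmic gap.

We determine the leading term of the best ratio for arbitrary old matrices and $\pi\le1/2$. Theorem 1 gives the ratio $\ln\Delta+O(1)$, where $\Delta=\lceil\ln n/\ln(1/\pi)\rceil$. Theorem 2 gives the lower bound $\ln\Delta-O(\ln\ln\Delta)$ unless $NP\subseteq BPP$. Thus a constant ratio is attainable for $\pi\le n^{-\varepsilon}$ and, under this assumption, unattainable for $\pi=n^{-o(1)}$. To our knowledge, no constant ratio was previously known for such general distributions. The guarantee compares expectations, the algorithm must know the probabilities, and the additive constant is large and has not been optimized.

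The idea is as follows. An optimal cover can outperform a cover chosen in advance only by selecting columns that happen to be lucky, and this advantage is bounded by the entropy of the selection. When the probabilities are small, a greedy procedure finds comparably lucky columns. The part of the optimum that does not depend on luck is learned beforehand from simulated instances.

Several tools are borrowed. The greedy prices are those of [1]. Bounding the effect of a data-dependent choice by its entropy is a standard device (see, e.g., [10]). Combining a regret bound [11] with one inequality valid at every point follows the pattern of [12]. The lower bound adapts the reductions of [2, 3, 13] and the duplication of vertices used in [7].

## PRELIMINARY INFORMATION ON RANDOM COVERING PROBLEMS AND THEIR APPROXIMATION

Throughout, matrices are Boolean and have $m$ rows and $n$ columns, where $m\le n$ and $n\ge2$. Costs and probabilities are rational. All constants hidden in $O(\cdot)$ are absolute.

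**Definition 1.** Let $B=\{b_{ij}\}$ be a matrix and let $c_j>0$ be the column costs. A *cover* is a set $S$ of columns such that every nonzero row has a one in a column of $S$. The problem $\Pi(B,c)$ is to find a cover of minimum cost $c(S)=\sum_{j\in S}c_j$. This minimum is denoted by $\mathrm{opt}(B)$.

An element that has been removed from all its sets is thus dropped from the instance.

**Definition 2.** A random matrix $B$ is *$\pi$-sparse* if its entries are independent and $p_{ij}=\Pr(b_{ij}=1)\le\pi$ for all $i,j$. If $p_{ij}=\pi a_{ij}$ for a fixed matrix $A=\{a_{ij}\}$, then $B$ is the *$\pi$-thinning* of $A$. For $0<\pi\le 1/2$, we put $\Delta=\lceil\ln n/\ln(1/\pi)\rceil$.

The first notion also allows elements to be inserted into sets at random.

**Definition 3.** An algorithm has *average ratio* $\rho$ on a class of random instances if, for each of them, it returns a cover $S$ with $\mathbf E\,c(S)\le\rho\,\mathbf E\,\mathrm{opt}(B)$.

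**Definition 4** [4, 14]. A *projection game* consists of a bipartite graph, an alphabet $\Sigma$, and a possibly partial map $\tau_e:\Sigma\to\Sigma$ for each edge $e$. A labeling of the vertices satisfies $e$ if $\tau_e$ sends the label of its left end to the label of its right end. The *value* of the game is the largest fraction of edges satisfied by one labeling.

Three known results are needed.

**Fact 1** [15]. Let $P=P_1\times\dots\times P_m$ be a product distribution, and let $\tilde P$ be $P$ conditioned on an event of probability $\xi$. Then the relative entropies of the marginals satisfy
$$\sum_i \mathrm{KL}(\tilde P_i\|P_i)\le \mathrm{KL}(\tilde P\|P)=\ln(1/\xi).$$

**Fact 2** [11]. Let $u_1\in[0,1]$, and let $u_{k+1}$ be the point of $[0,1]$ nearest to $u_k-\eta g_k$, where $\eta>0$ and $|g_k|\le n$. Then, for every $u\in[0,1]$,
$$\frac1T\sum_{k=1}^T g_k(u_k-u)\le\frac1{2\eta T}+\frac{\eta n^2}{2}.$$

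**Fact 3** [14]. Let a 3CNF formula have size $L$, and let $\delta\le 1/2$ be positive, possibly depending on $L$. The formula can be transformed into a projection game with $L^{1+o(1)}\delta^{-O(1)}$ edges and $\ln|\Sigma|\le\delta^{-O(1)}$. The value is 1 if the formula is satisfiable and at most $\delta$ otherwise. The transformation takes time polynomial in the size of the game and in $|\Sigma|$.

## REOPTIMIZATION OF THE SET COVERING PROBLEM AFTER RANDOM CHANGES OF ITS MATRIX

**THEOREM 1.** There are an absolute constant $C$ and a randomized polynomial algorithm with the following property. Given the costs $c$, a number $\pi\le1/2$, the probabilities $p_{ij}$ of a $\pi$-sparse matrix, and its realization $B$, the algorithm solves $\Pi(B,c)$ with average ratio $\ln\Delta+C$. In particular, for $\pi\le n^{-\varepsilon}$, the average ratio is at most $\ln\lceil1/\varepsilon\rceil+C$.

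**Proof.** Let $w_i$ be the cost of the cheapest column of $B$ that has a one in row $i$, with $w_i=0$ for a zero row. Put
$$\ell_{ij}=-\ln(1-p_{ij}),\qquad Q=\mathbf E\,\mathrm{opt}(B),\qquad Z=\sum_i\mathbf E\,w_i,\qquad K=2^{26}.$$
Then $p_{ij}\le\ell_{ij}\le\ln2$ and $Q\le Z\le nQ$. We may assume that $Q>0$. Let $\nu_j$ be the expected number of rows whose only one is in column $j$. The numbers $Z$ and $\nu_j$ are computable from the $p_{ij}$ in polynomial time.

For the analysis, fix an optimal cover $S^*$ for each realization of $B$, and put
$$\xi_j=\Pr(j\in S^*),\qquad s_j=\ln(1/\xi_j),$$
with $\xi_js_j=0$ if $\xi_j=0$. We have $\sum_jc_j\xi_j=Q$. A row with a single one forces its column into $S^*$, and the rows are independent. Hence
$$\xi_j\ge1-e^{-\nu_j}\ge\tfrac12\min\{1,\nu_j\}.\tag{1}$$

Let $\Gamma$ be the set of $x\in[0,1]^n$ such that $x_j=1$ whenever $\nu_j\ge1$ and $x_j=0$ whenever $c_j>KZ$. These requirements are compatible, because $\nu_j\ge 1$ implies $c_j\le2Q$ by (1). The other coordinates are called *free*. Define
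$$x^*_j=\min\{1,K\xi_j\}\ \text{ if } c_j\le KZ,\qquad x_j^*=0\ \text{ otherwise}.$$
Then $x^*\in\Gamma$ and $c\cdot x^*\le KQ$.

*Construction of a cover.* For $x\in\Gamma$, the procedure $COVER(x,B)$ has three steps.

1. Choose each column $j$ with probability $\min\{1,2x_j\}$, independently of the other columns and of $B$. Let $X$ be the chosen set. All rows without a one in $X$, including zero rows, are declared *active*.

2. Increase a price $t$ continuously from zero. At price $t$, first *postpone* every active row that has a one in a column of cost at most $t\Delta$; such a row becomes inactive. Then, as long as some column $j$ has at least $c_j/t$ ones in active rows, choose the first such column and make its rows inactive.

3. Cover the postponed rows greedily, treating all of them as initially uncovered. Each time, choose a column that minimizes its cost divided by the sum of the $w_i$ over the postponed rows it newly covers.

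Every event in Step 2 deactivates a row, so the procedure runs in polynomial time. Let $y_i$ be the price at which row $i$ becomes inactive. Put $y_i=0$ for zero rows and for rows covered by $X$, and let $Y=\sum_iy_i$.

A column chosen in Step 2 costs at most the sum of the $y_i$ over the rows it deactivates. A postponed row has $y_i=w_i/\Delta$. Let $W$ be the total weight $\sum w_i$ of the postponed rows. When weight $u$ remains uncovered in Step 3, the cost per unit of weight is at most $\min\{1,\mathrm{opt}(B)/u\}$. So Step 3 costs at most
$$\int_0^W\min\{1,\mathrm{opt}(B)/u\}\,du\le(1+\ln\Delta)\,\mathrm{opt}(B)+W/\Delta .$$
The cost of Step 2 plus $W/\Delta$ is at most $Y$. Therefore the resulting cover $S$ satisfies
$$\mathbf E\,c(S)\le(1+\ln\Delta)Q+2c\cdot x+\mathbf E\,Y.\tag{2}$$

*Choice of the vector $x$.* Start with the point $x^1\in\Gamma$ whose free coordinates are zero. For $k=1,\dots,n^6$, generate a fresh matrix with the probabilities $p_{ij}$ and run Steps 1 and 2 on it with the vector $x^k$. For each free $j$, compute
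$$g^k_j=1-\sum_i\ell_{ij}\min\{y_i/c_j,\,1/\Delta\}$$
as a multiple of $n^{-2}$ with error at most $n^{-2}$. Let $x_j^{k+1}$ be the point of $[0,1]$ nearest to $x_j^k-n^{-4}g_j^k$. Finally, choose $x$ uniformly from $x^1,\dots,x^{n^6}$ and return $COVER(x,B)$ for the given matrix $B$. Note that $x$ is independent of $B$.

For a fixed $x\in\Gamma$, put
$$G_j(x)=\sum_i\ell_{ij}\,\mathbf E\min\{y_i,c_j/\Delta\}.$$
Up to the rounding error, the conditional expectation of $c_jg_j^k$ given $x^k$ is $c_j-G_j(x^k)$. Apply Fact 2 to each free coordinate with $u=x_j^*$, multiply by $c_j\le KnQ$, and sum. On the other coordinates $x_j=x_j^*$. For the random vector $x$ of the algorithm, we obtain
$$\mathbf E\sum_j\bigl(c_j-G_j(x)\bigr)(x_j-x_j^*)\le n\cdot KnQ\cdot2n^{-2}=2KQ.\tag{3}$$

The next section proves the following inequality.

**LEMMA 1.** For every fixed $x\in\Gamma$,
$$\mathbf E\,Y+\sum_jG_j(x)(x_j-x_j^*)\le\tfrac14\,(2c\cdot x+\mathbf E\,Y)+O(Q).\tag{4}$$

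Average (4) over $x$ and add (3). Since $c\cdot x^*\le KQ$, this gives $\mathbf E\,(\tfrac12c\cdot x+\tfrac34Y)=O(Q)$. Substitution into (2) proves the theorem. ∎

**Remark.** The ordinary greedy algorithm does not have this property. Let $m=\lfloor n^{1/2}\rfloor$ and $\pi=n^{-1/10}$. Give row $i$ of $A$ its own $\lfloor n^{1/4}\rfloor$ singleton columns of cost $1/i$. Add $\lfloor n^{1/4}\rfloor$ columns of ones of cost $2\pi$, and pad with zero columns. Taking $\lceil\pi^{-1}\ln\ln n\rceil$ of the full columns and finishing with singletons shows that $\mathbf E\,\mathrm{opt}(B)=O(\ln\ln n)$.

With high probability, every row keeps a singleton column, and every full column keeps fewer than $2\pi i$ ones in rows $1,\dots,i$ for all $i\ge n^{1/5}$. The greedy algorithm then covers rows $m,m-1,\dots,\lceil n^{1/5}\rceil$ by singletons and pays $\Omega(\ln n)$.

## ESTIMATION OF THE GREEDY PRICES

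**Proof of Lemma 1.** Fix $x\in\Gamma$. Let $a_i=a_i(t)=\Pr(y_i>t)$, and let $\zeta_j$ be the probability that column $j$ is chosen in Step 1 or Step 2. Then
$$\sum_jc_j\zeta_j\le2c\cdot x+\mathbf E\,Y.\tag{5}$$
At price $t$, call column $j$ *cheap* if $c_j\le t\Delta$ and *expensive* otherwise. The left side of (4) equals
$$\int_0^\infty\sum_ia_i(t)\Bigl(1+\sum_{j\text{ expensive}}\ell_{ij}(x_j-x^*_j)\Bigr)dt.\tag{6}$$

**1. High prices.** Let $t\ge t_0=KZ/\Delta$. Then $x_j=x_j^*=0$ for all expensive columns. Moreover, $\sum_ia_i\le\sum_i\Pr(w_i>t\Delta)$, and the last sum is at most 1 by Markov's inequality. By independence of the rows, that sum is at most $2\Pr(\max_iw_i>t\Delta)$. Since $\max_iw_i\le\mathrm{opt}(B)$, the prices $t\ge t_0$ contribute at most $2Q$ to (6).

**2. Notation for a price $t<t_0$.** The columns with $c_j>KZ$ satisfy $\sum K\xi_j\le Q/Z\le1$. So the bracket in (6) is at most
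$$\omega_i=2+\sum_{j\text{ expensive}}\ell_{ij}\bigl(x_j-\min\{1,K\xi_j\}\bigr).$$
It suffices to bound the sum of $a_i\omega_i$ over the rows with $\omega_i>0$.

Let $N$ be the set of expensive columns with $\xi_j<1/K$. Let $E_i$ be the event that row $i$ has no ones outside $N$. Put
$$\rho_i=\Pr(E_i),\qquad\Lambda_i=\sum_{j\in N}\ell_{ij},\qquad\mu_i=\sum_{j\in N}\ell_{ij}\xi_j,\qquad d_i=\rho_ie^{-\mu_i},\qquad\gamma_i=\omega_ie^{\mu_i}.$$
All these objects depend on $t$. A row with $\omega_i>0$ is *thin* if $\Lambda_i\le4$ and *thick* otherwise.

Let $F_i$ be the event that row $i$ has no ones in cheap columns or in $X$. The event $y_i>t$ implies $F_i$. Put
$$f_i=\exp\Bigl(-\sum_{j\text{ cheap}}\ell_{ij}-\sum_{j\text{ expensive}}\ell_{ij}x_j\Bigr)=\rho_ie^{-K\mu_i}e^{2-\omega_i}.$$
For $0\le p\le3/4$ and $0\le u\le1$, we have $1-p\min\{1,2u\}\le(1-p)^u$. This is clear for $u\ge1/2$ and follows from $-\ln(1-p)\le2p$ otherwise. Apply it to each expensive column, first with $p=p_{ij}$ and then with $p=1-(1-p_{ij})(1-p_{i'j})$. This gives
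$$a_i\le\Pr(F_i)\le f_i,\qquad\Pr(F_i\cap F_{i'})\le f_if_{i'}\quad(i\ne i').\tag{7}$$
For $\omega>0$, both $\omega e^{2-\omega}$ and $\omega^2e^{2-\omega}$ are at most 4. Hence, for rows with $\omega_i>0$,
$$f_i\gamma_i\le4\rho_ie^{-2\mu_i},\qquad f_i\gamma_i^2\le4\rho_ie^{-2\mu_i}.\tag{8}$$

**3. Thin rows.** Let $z_i$ be the probability that row $i$ is zero, and let $\delta_i=\sum_{j\text{ expensive}}\ell_{ij}(1-x_j)$. Then $f_i=z_ie^{\delta_i}$. For a thin row, $0<\omega_i\le2-\delta_i+\Lambda_i\le6-\delta_i$. A zero row satisfies $F_i$ but has $y_i=0$, so
$$a_i\omega_i\le6(f_i-z_i)\le6e^6z_i\delta_i.$$
The probability that the only one of row $i$ is in column $j$ equals $z_i(e^{\ell_{ij}}-1)\ge z_i\ell_{ij}$. Also, $x_j<1$ implies $\nu_j<1$. By (1),
$$\sum_iz_i\delta_i\le\sum_{j\text{ expensive}}(1-x_j)\nu_j\le2\sum_{j\text{ expensive}}\xi_j.$$
Column $j$ is expensive only for $t<c_j/\Delta$. So the thin rows contribute $O(Q)$ to (6).

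**4. An entropy bound for thick rows.** For $j\in N$, put
$$r_{ij}=\Pr(j\in S^*,\ b_{ij}=1,\ E_i).$$
For $J\subseteq N$, let $U(J)$ be the set of thick rows with $\sum_{j\in N\setminus J}r_{ij}<d_i/8$. These rows receive little help from the columns of $N$ outside $J$. We claim that
$$D:=\sum_{i\in U(J)}d_i\le8\sum_{j\in J}\xi_js_j.\tag{9}$$

For a fixed $T\subseteq J$, let $V_T$ count the rows $i\in U(J)$ that satisfy $E_i$ and have no ones in $T$. This is a sum of independent indicators with mean
$$\bar V_T=\sum_{i\in U(J)}\rho_i\exp\Bigl(-\sum_{j\in T}\ell_{ij}\Bigr).$$
Since $1-e^{-1}>1/2$, we have $\mathbf E\exp(\bar V_T/2-V_T)\le1$.

Put $T^*=S^*\cap J$. Jensen's inequality gives $\mathbf E\,\bar V_{T^*}\ge D$. A row counted by $V_{T^*}$ is either zero or covered by a column of $S^*\cap(N\setminus J)$. For a thick row, $\Lambda_i-\mu_i\ge(1-1/K)\Lambda_i\ge3$, so $z_i=\rho_ie^{-\Lambda_i}\le d_i/8$. Consequently, $\mathbf E\,V_{T^*}\le D/4$.

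Let $\psi(T)=\prod_{j\in T}\xi_j\prod_{j\in J\setminus T}(1-\xi_j)$. Then
$$\mathbf E\bigl[\psi(T^*)\exp(\bar V_{T^*}/2-V_{T^*})\bigr]\le\sum_T\psi(T)\,\mathbf E\exp(\bar V_T/2-V_T)\le1 .$$
By concavity of the logarithm,
$$\frac D2-\frac D4\le-\mathbf E\ln\psi(T^*)\le\sum_{j\in J}\xi_j(s_j+1)\le2\sum_{j\in J}\xi_js_j.$$
This proves (9).

**5. Assignment of thick rows to columns.** Let $J_0$ consist of the columns $j\in N$ that satisfy at least one of the conditions
$$\text{(a) } s_j\le200c_j/t,\qquad\text{(b) }\xi_j<n^{-3},\qquad\text{(c) }\zeta_j\ge\sqrt{\xi_j}.$$
Start with $J=N$. While there is a column $j\in J\setminus J_0$ with
$$\sum_{i\in U(J)}p_{ij}\rho_ie^{-2\mu_i}\le16s_j,\tag{10}$$
take the first such column, record $U_j=U(J)$, and delete $j$ from $J$. The set $U(J)$ initially contains all thick rows and can only shrink.

Consider the final $J$ and the corresponding $D$. Inequality (10) fails for every $j\in J\setminus J_0$. Multiplying by $\xi_j$ and summing gives
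$$16\sum_{j\in J\setminus J_0}\xi_js_j\le\sum_{i\in U(J)}\mu_ie^{-\mu_i}d_i\le D.$$
Together with (9), this yields $D\le16\sum_{j\in J_0}\xi_js_j$. By (7) and (8), $a_i\omega_i\le4d_i$, so
$$\sum_{i\in U(J)}a_i\omega_i\le64\sum_{j\in J_0}\xi_js_j.\tag{11}$$

We integrate (11) over $t<t_0$, treating the three conditions separately.

- Condition (a) holds only for $t\le200c_j/s_j$. It contributes $O(\sum_jc_j\xi_j)=O(Q)$.
- Under (b), $\xi_js_j\le3n^{-3}\ln n$. Since $t_0\le KnQ$, it contributes $O(Q)$.
- Under (c), $\xi_js_j\le\zeta_js_je^{-s_j/2}\le\zeta_jK^{-1/2}\ln K\le\zeta_j/256$. Moreover, $j\in N$ implies $t<c_j$. By (5), the contribution is at most $\frac14(2c\cdot x+\mathbf E\,Y)$.

It remains to show that the thick rows outside the final $U(J)$ contribute $O(Q)$. When such a row $i$ left $U(J)$, it belonged to $U_j$ for every column $j$ deleted up to that moment. Hence $\sum_{j:\,i\in U_j}r_{ij}\ge d_i/8$.

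Put $\beta_{ij}=r_{ij}/(\xi_jp_{ij}\rho_i)$, omitting the pairs with $p_{ij}=0$. The sum of $a_i\omega_i$ over the rows in question is then at most
$$8\sum_{j}\xi_jH_j(t),\qquad\text{where }H_j(t)=\sum_{i\in U_j}a_i\gamma_ip_{ij}\beta_{ij}$$
if $j$ is deleted at price $t$, and $H_j(t)=0$ otherwise. It suffices to prove, for each $j$, that
$$\int_0^{t_0}H_j(t)\,dt=O(c_j).\tag{12}$$

**6. The active rows seen by one column.** Fix $j$ and a price $t$ at which $j$ is deleted. Write
$$s=s_j,\qquad\kappa=c_j/t,\qquad h=s/\kappa,\qquad M=e^{h/100},\qquad\theta=M^{-4}.$$
Since $j$ is expensive, $\kappa>\Delta\ge1$, and so $h\le s$. Since (a) fails, $h>200$. Since (b) fails, $s\le3\ln n\le3\Delta\ln(1/\pi)$, and so $h\le3\ln(1/\pi)$. Therefore
$$\pi\le e^{-h/3}\le e^{-2h/25}\le\theta/8.\tag{13}$$
This is where the sparsity of the matrix and the value of $\Delta$ are used.

Run Steps 1 and 2 with the same $X$ on the matrix $B$ with column $j$ replaced by zeros. Let $R$ be the set of rows that are active after price $t$ in this auxiliary run. The set $R$ is independent of column $j$ of $B$.

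Up to price $t$, column $j$ causes no postponement in the true run. So if the true run does not choose $j$ in Step 1 or Step 2, the two runs coincide up to price $t$. In particular, if column $j$ has at least $\kappa$ ones in $R$, the true run chooses it.

Condition on a set $R$ with $\sum_{i\in R}p_{ij}>\theta\kappa$. By (13), we can successively form $\lceil\kappa\rceil$ disjoint groups of rows of $R$, in each of which the $p_{ij}$ sum to between $\theta/4$ and $\theta/2$. Column $j$ has a one in a given group with probability at least $1-e^{-\theta/4}\ge\theta/8$, independently for different groups. It therefore has at least $\kappa$ ones in $R$ with probability at least
$$(\theta/8)^{2\kappa}\ge e^{-4s/25}\ge e^{-s/4}.$$
Since (c) fails, $\zeta_j<e^{-s/2}$. It follows that $\Pr(\sum_{i\in R}p_{ij}>\theta\kappa)\le e^{-s/4}$.

Let $\mathcal B$ be the event that this sum exceeds $\theta\kappa$ or that $j$ is chosen in Step 1 or Step 2. We have proved that
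$$\Pr(\mathcal B)\le2e^{-s/4},\qquad\text{and outside }\mathcal B,\quad\sum_{i:\,y_i>t}p_{ij}\le\theta\kappa.\tag{14}$$

**7. Proof of (12).** We split the terms of $H_j(t)$ into three classes.

*Terms with $\beta_{ij}\le M$ and $\gamma_i\le M^2$.* Their sum is the expectation of $\sum\gamma_ip_{ij}\beta_{ij}\mathbf 1[y_i>t]$, taken over the rows of this class. Outside $\mathcal B$, this random variable is at most $M^3\theta\kappa\le s/M$ by (14). It is always at most $MV$, where
$$V=\sum_{i\in U_j}\gamma_ip_{ij}\mathbf 1[F_i].$$
By (7), (8), and (10), $\mathbf E\,V^2\le(64s)^2+64s$. By the Cauchy–Schwarz inequality, the event $\mathcal B$ contributes $O(Mse^{-s/8})$. Since $s\ge h$, the class has total $O(s/M)$.

*Terms with $\beta_{ij}\le M$ and $\gamma_i>M^2$.* Here $a_i\gamma_i\beta_{ij}\le f_i\gamma_i^2/M$. By (8) and (10), the class has total at most $64s/M$.

*Terms with $\beta_{ij}>M$.* By (7) and (8), each term is at most $4r_{ij}/\xi_j$. Let $P_i$ be the distribution of row $i$, let $\tilde P_i$ be its distribution given $j\in S^*$, and let $\varphi_i$ be the density of $\tilde P_i$ with respect to $P_i$. None of these depends on $t$.

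The event $I=E_i\cap\{b_{ij}=1\}$ satisfies $\tilde P_i(I)=r_{ij}/\xi_j=\beta_{ij}P_i(I)>MP_i(I)$. The part of $I$ on which $\varphi_i\le M/2$ therefore has at most half of the $\tilde P_i$-measure of $I$. Hence $r_{ij}/\xi_j\le2\tilde P_i(\varphi_i>M/2)$.

Combining the three classes, we obtain
$$H_j(t)\le O(se^{-h/100})+8\sum_i\tilde P_i\bigl(\ln\varphi_i>h/100-\ln2\bigr).\tag{15}$$
Furthermore, with $u^+=\max\{u,0\}$,
$$\begin{aligned}\int_{200}^\infty\tilde P_i\bigl(\ln\varphi_i>h/100-\ln2\bigr)\,dh&\le100\,\mathbf E_{P_i}\bigl[\varphi_i(\ln\varphi_i-1)^+\bigr]\\&\le100\,\mathbf E_{P_i}[\varphi_i\ln\varphi_i-\varphi_i+1]=100\,\mathrm{KL}(\tilde P_i\|P_i).\end{aligned}$$
By Fact 1, these relative entropies sum to at most $s$. So the integral of the right side of (15) over $h>200$ is $O(s)$. Since $dt=(c_j/s)\,dh$, this proves (12) and the lemma. ∎

## HARDNESS OF IMPROVING THE APPROXIMATION RATIO

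The algorithm of Theorem 1 uses the old matrix but not its optimal solution. We now show that this solution cannot improve the leading term.

**THEOREM 2.** There are absolute constants $C'$ and $\Delta_0$ with the following property. Let $\pi=\pi(n)\le1/2$ be computable in time polynomial in $n$, and suppose that $\Delta\ge\Delta_0$ for all large $n$. Unless $NP\subseteq BPP$, no randomized polynomial algorithm has average ratio $\ln\Delta-C'\ln\ln\Delta$ on $\pi$-thinnings for all large $n$. This holds even for unit costs, and even if the algorithm receives the old matrix $A$ and an optimal solution of $\Pi(A,c)$.

**Proof.** Take a 3CNF formula of sufficiently large size $L$. Put $n=L^{16}$ and
$$q=\lceil\ln\Delta\rceil,\qquad g=\lfloor\Delta/5\rfloor,\qquad\delta=\frac1{8q^7},\qquad\alpha=\ln\Delta-C_1\ln\ln\Delta.$$
The constant $C_1$ is chosen below. We then take $\Delta_0$ so large that $4\le\alpha\le q$ and $\lfloor g/q\rfloor\ge\Delta/(10q)$. We show that average ratio $\alpha-3$ would let us decide satisfiability.

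Since $q=O(\ln\ln n)$, Fact 3 gives, in polynomial time, a game with at most $L^2$ edges, $|\Sigma|\le L$, and $\ln|\Sigma|\le q^{O(1)}$. Replace each left vertex $u$ by $L\deg(u)$ twins, each inheriting all edges of $u$. From now on, a random edge is obtained by choosing a uniform twin and then a uniform edge at it. The value is unchanged: choosing one random twin of each vertex turns any labeling into a labeling of the original game with the same expected value. The number $k$ of left vertices now satisfies $L\le k\le L^3$.

*The old matrix.* Generate $m=\lfloor g/q\rfloor k\le n$ rows independently as follows.

1. Take the right end $v$ of a random edge.
2. Draw independent random edges $e_1,\dots,e_q$ conditioned on having right end $v$. Let $u_1,\dots,u_q$ be their left ends.
3. Draw a uniformly random function $\chi:\Sigma\to\{1,\dots,q\}$.
4. Let the row consist of all pairs $(u_r,\sigma)$ with $\chi(\tau_{e_r}(\sigma))=r$, for $r=1,\dots,q$.

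For each of the at most $L^4$ pairs $(u,\sigma)$, the matrix $A$ has $L^8$ identical columns, with ones in the rows containing that pair. It also has one *special* column consisting of ones, and it is padded to $n$ columns with zeros. All costs are 1. The special column is an optimal solution of $\Pi(A,c)$, and we give it to the algorithm. Let $B$ be the $\pi$-thinning of $A$.

*Satisfiable formulas.* Fix a labeling that satisfies all edges. Each row contains one of the $k$ pairs of this labeling: take $r$ equal to the value of $\chi$ on the label of $v$. Assign each row to one such pair, and split the rows of each pair into groups of size at most $g$. This requires at most $k+m/g\le k(1+1/q)$ groups.

A given column of a pair keeps all its ones in one of that pair's groups with probability at least $\pi^g\ge n^{-1/4}=L^{-4}$. So, except with probability $ne^{-L^4}$, every group is covered by a single column of $B$. In that event $B$ has no zero rows. For every outcome of $A$, it follows that
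$$\mathbf E\,\mathrm{opt}(B)\le k(1+2/q).\tag{16}$$

*Unsatisfiable formulas.* Fix a family $X$ of at most $\alpha k$ pairs, and let $X_u=\{\sigma:(u,\sigma)\in X\}$. Each $u_r$ is uniform, so $\mathbf E\sum_r|X_{u_r}|\le q\alpha$. By Markov's inequality,
$$\sum_r|X_{u_r}|\le q(\alpha+1)\le2q^2\tag{17}$$
holds with probability at least $1/(\alpha+1)\ge1/(2q)$.

Say that $r\ne r'$ *collide* if $X_{u_r}$ and $X_{u_{r'}}$ both have size at most $2q^2$ and their images under $\tau_{e_r}$ and $\tau_{e_{r'}}$ intersect. To bound the probability of a collision, consider the following random labeling. Each left vertex $u$ receives a uniform element of $X_u$. Independently, each right vertex draws a random edge $e$ conditioned on ending there, and receives the image under $\tau_e$ of a uniform element of $X_u$, where $u$ is the left end of $e$. Undefined labels are chosen arbitrarily.

The expected value of this labeling is at least $(2q^2)^{-2}$ times the probability that two given indices collide. The latter probability is therefore at most $4q^4\delta$, and some collision occurs with probability at most $2q^6\delta=1/(4q)$.

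Thus, with probability at least $1/(4q)$, inequality (17) holds and there is no collision. In that case the row avoids $X$ provided that $\chi$ avoids one prescribed value at each of at most $q(\alpha+1)$ distinct arguments. This has probability at least
$$(1-1/q)^{q(\alpha+1)}\ge e^{-\alpha-3}.$$
Independently, the special column loses its one in this row with probability at least $1/2$. So a row of $B$ is missed by the special column and by all columns of the pairs in $X$ with probability at least $e^{-\alpha}/(200q)$. These events are independent for different rows.

The number of families $X$ is at most
$$|\Sigma|^{\alpha k}(1+1/|\Sigma|)^{k|\Sigma|}\le\exp\bigl(kq^{O(1)}\bigr).$$
Hence the probability that some $\alpha k$ or fewer columns cover all $m$ rows of $B$ is at most
$$\exp\Bigl(kq^{O(1)}-\frac{k\Delta e^{-\alpha}}{2000q^2}\Bigr)\le e^{-k}.$$
The last inequality holds for a sufficiently large absolute constant $C_1$, because $\Delta e^{-\alpha}=(\ln\Delta)^{C_1}$.

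*The decision procedure.* Generate $A$ and $B$ and run the algorithm. Accept if it returns at most $\alpha k$ columns that cover all $m$ rows.

An unsatisfiable formula is accepted with probability at most $e^{-k}$. For a satisfiable formula, (16) and Markov's inequality show that more than $\alpha k$ columns are returned with probability at most
$$\frac{(\alpha-3)(1+2/q)}{\alpha}\le1-\frac1q .$$
Such a formula is therefore accepted with probability at least $1/q-ne^{-L^4}\ge1/(2q)$. Repeating the test $4q$ times, and accepting if any run accepts, decides satisfiability with bounded error in polynomial time. The theorem follows with $C'=C_1+3$. ∎
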